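\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Error Bounds for Iterative Hierarchical Optimization\\ of Misspecified Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When no single parametric policy performs well in a Markov Decision Process (MDP), one can partition the states into $m$ classes and learn an option for each. The IHOMP algorithm of Mankowitz, Mann and Mannor does this with a black-box solver of local error $\eta$, and its asymptotic loss is known to be at most $m\eta/(1-\gamma)^2$. We determine its worst-case asymptotic loss exactly, for every $m\ge2$ and every discount factor $\gamma$. The coefficient of $\eta$ is bounded in $m$ if $\gamma<1/2$, and grows like $\log m$ if $\gamma=1/2$ and like $m^{\log_2(2\gamma)}$ if $\gamma>1/2$. We then change the values that the options are trained against. With the same number of solver calls, and still one option per class, the loss falls to $(1+\gamma)\eta/(1-\gamma)$. No black-box method with this kind of output and a budget independent of the size of the MDP has a smaller constant. If earlier options may be reused through interruption, the optimal loss is $\eta/(1-\gamma)$.
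\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) in a large state space usually requires a compact policy representation, and the chosen representation may contain no good policy. \citet{MMM16} call such a problem \emph{misspecified}. Their remedy, Iterative Hierarchical Optimization for Misspecified Problems (IHOMP), divides the state space into $m$ classes and repeatedly trains one option \citep{SPS99} per class. If each local problem is solved to accuracy $\eta$, their main theorem bounds the loss of the combined policy by
\begin{equation}\label{eq:old}
\frac{m\eta}{(1-\gamma)^2}+\varepsilon
\end{equation}
after $\log_\gamma(\varepsilon(1-\gamma))$ iterations; see also \citet{MMM15}. We know of no later improvement of this guarantee. In this paper we find the best possible one, both for IHOMP and for the problem that it addresses.

{\bf Why does the number of classes matter?} Replacing one option can lower the values against which the others were trained. The bound \eqref{eq:old} adds up $m$ such losses per iteration. In contrast, approximate policy iteration that updates all states at once has a bound of order $\eta/(1-\gamma)^2$ \citep{BT96}, so one might expect the factor $m$ to be an artifact of the proof. We show that the losses do accumulate, but along a binary tree in which each level is discounted once. This leads to the exponent $\log_2(2\gamma)$.

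{\bf How can the accumulation be avoided?} Several approximate dynamic programming methods have a loss that is linear in the horizon $1/(1-\gamma)$. \citet{SL12} execute many past policies in rotation. Monotone value iteration \citep{SWWY18} and Confident Approximate Policy Iteration \citep{WGKS22} decide separately at each state whether to retain the old action. All three return a policy assembled from many iterates. In a misspecified problem the policy within a class must be a single member of a restricted family, and such a family need not be closed under these operations.

{\bf Proposed Algorithm:} Envelope IHOMP (E-IHOMP) trains each option against the pointwise maximum of the local value estimates obtained so far. The idea of keeping values monotone is taken from \citet{SWWY18}, and maxima of value functions are also used for policy improvement by \citet{B17} and \citet{CKA20}. Here the maximum is used only in training. Each new option replaces its predecessor on the whole class, including states where it is worse. We prove that this costs exactly a factor $1+\gamma$ in the worst case.

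{\bf Contributions:} \textbf{(1)} Theorem~\ref{thm:ihomp} improves \eqref{eq:old} for the unmodified IHOMP algorithm, and Theorem~\ref{thm:tight} shows that the new constant is exact. \textbf{(2)} Theorem~\ref{thm:env} gives E-IHOMP the bound $(1+\gamma)\eta/(1-\gamma)+\varepsilon$, which removes both $m$ and one power of the horizon. \textbf{(3)} Theorem~\ref{thm:roi} obtains $\eta/(1-\gamma)+\varepsilon$ when earlier options can be reused. \textbf{(4)} Theorem~\ref{thm:pv} shows that training against values of stitched policies forces a quadratic dependence on the horizon. Theorem~\ref{thm:bb} shows that the constants in (2) and (3) are optimal for black-box methods.

\section{Background}

We consider an MDP $M=\langle S,A,P,R,\gamma\rangle$ with a possibly infinite state space $S$, finite action set $A$, transition kernel $P$, rewards $R(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. All sets, functions and policies are taken to be measurable. Policies may be stochastic, and are stationary unless we say otherwise. Write $H=1/(1-\gamma)$ and $[m]=\{1,\dots,m\}$.

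The value of a policy $\pi$ is $V^\pi(s)=\E^\pi_s[\sum_{t\ge0}\gamma^tR(s_t,a_t)]\in[0,H]$. We fix an optimal policy $\pi^*$ with value $V^*$, and call $\|V^*-V^\pi\|_\infty$ the \emph{loss} of $\pi$. Inequalities between functions are pointwise.

\section{Learning Options}

Let $\cP=\{\cP_1,\dots,\cP_m\}$ be a partition of $S$ with $m\ge2$, and let $\mu(s)$ be the index of the class containing $s$. An \emph{option} for class $i$ follows a policy until the state leaves $\cP_i$. A set $\Sigma$ with one option per class defines the \emph{stitched policy} $\varphi=\langle\mu,\Sigma\rangle$, which acts at $s$ as option $\mu(s)$ does.

Options are learned in the Local-MDPs of \citet{MMM16}. For a bounded \emph{exit function} $V:S\to\mathbb{R}$, the Local-MDP $M_i'(V)$ agrees with $M$ inside $\cP_i$. On reaching a state $s'\notin\cP_i$ it stops with terminal value $V(s')$. Let $\tau=\inf\{t\ge1:\mu(s_t)\ne\mu(s_0)\}$, and define
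\[
(\Gamma_\pi f)(s)=\E^\pi_s\big[\gamma^\tau f(s_\tau)\,;\,\tau<\infty\big],\qquad
(L_\pi V)(s)=\E^\pi_s\Big[\sum_{t<\tau}\gamma^tR(s_t,a_t)\Big]+(\Gamma_\pi V)(s).
\]
On $\cP_i$, the function $L_\pi V$ is the value of $\pi$ in $M'_i(V)$, and it depends only on how $\pi$ acts in $\cP_i$. Both operators are monotone and $\Gamma_\pi$ is linear. By the definitions and the strong Markov property,
\begin{equation}\label{eq:basic}
L_\pi V-L_\pi V'=\Gamma_\pi(V-V'),\qquad L_\pi V^\pi=V^\pi .
\end{equation}
Since $\tau\ge1$ and the exit state lies in another class, for every constant $z\ge0$,
\begin{equation}\label{eq:exit}
f\le z\text{ outside }\cP_i\quad\Longrightarrow\quad \Gamma_\pi f\le\gamma z\text{ on }\cP_i .
\end{equation}
Finally, let $\chi^\pi=\sum_{j\ge1}\Gamma_\pi^j\mathbf 1$ be the expected discounted number of changes of class under $\pi$. It satisfies $0\le\chi^\pi\le\gamma H$ and $\Gamma_\pi(1+\chi^\pi)=\chi^\pi$.

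\section{Envelope IHOMP (E-IHOMP)}

We first recall IHOMP. It starts from arbitrary options and makes $K$ iterations, each of which visits the classes in the order $1,\dots,m$. At class $i$ it evaluates the current stitched policy $\varphi$, calls the solver on $M_i'(V^\varphi)$, and installs the answer as option $i$. It returns the final stitched policy.

E-IHOMP (Algorithm~\ref{alg:env}) has the same loops, but uses a different exit function $U$, which we call the \emph{envelope}.

\begin{algorithm}[ht]
\caption{Envelope IHOMP (E-IHOMP)}\label{alg:env}
\begin{algorithmic}[1]
\REQUIRE MDP $M$, partition $\cP$, number of iterations $K\ge1$
\STATE $U\leftarrow0$
\FOR{$k=1,\dots,K$}
\FOR{$i=1,\dots,m$}
\STATE Call the solver on $M_i'(U)$, obtaining $\pi_\theta$ \label{l:solve}
\STATE Make $\pi_\theta$ the policy of option $i$ in $\Sigma$ \label{l:replace}
\STATE Compute an estimate $\widehat W\ge0$ of $L_{\pi_\theta}U$ on $\cP_i$ \label{l:eval}
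\STATE $U\leftarrow\max\{U,\widehat W\}$ on $\cP_i$ \label{l:max}
\ENDFOR
\ENDFOR
\STATE \textbf{return} $\langle\mu,\Sigma\rangle$
\end{algorithmic}
\end{algorithm}

The solver is called $mK$ times (line~\ref{l:solve}), and its answer is always accepted (line~\ref{l:replace}). Evaluation takes place inside one Local-MDP (line~\ref{l:eval}), so the stitched policy is never evaluated. Requiring $\widehat W\ge0$ is harmless because the true local value is nonnegative. The maximum on line~\ref{l:max} needs no extra memory if values are stored on a fixed grid or a fixed set of nearest-neighbor points. For other representations one can store the $K$ estimates of each class and discard them after training. The algorithm does not need to know the accuracy of the solver or of the estimates.

\section{Analysis of IHOMP and E-IHOMP}

We measure the quality of the solver as \citet[Definition~1]{MMM16} do, making explicit that the bound applies to every call.

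\begin{define}\label{def:eta}
The {\bf misspecification error} of a run is the least $\eta\ge0$ with the following property. Whenever the solver is called on a Local-MDP $M_i'(V)$ and returns $\pi_\theta$, we have $L_\pi V\le L_{\pi_\theta}V+\eta$ on $\cP_i$ for all policies $\pi$.
\end{define}

The worst case of IHOMP is described by the numbers
\[
D_n=\frac1{1-\gamma^2}\sum_{j=1}^n\gamma^{\lceil\log_2(2j/3)\rceil},\qquad
F_1=\gamma D_1,\qquad F_n=D_n\quad(n\ge2),
\]
and
\begin{equation}\label{eq:C}
C_m=\frac{1+\gamma^2F_{m-1}}{1-\gamma}+\gamma F_m .
\end{equation}

\begin{theorem}\label{thm:ihomp}
Let $\varepsilon>0$ and $K\ge\max\{1,\log_\gamma(\varepsilon(1-\gamma))\}$. With exact policy evaluation and any initial options, the policy $\varphi$ produced by $K$ iterations of IHOMP satisfies
\[
\|V^*-V^\varphi\|_\infty\le C_m\eta+\varepsilon .
\]
We always have $C_m\le m/(2(1-\gamma)^2)$. Moreover, for fixed $\gamma$,
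\[
C_m\le\frac1{1-2\gamma}\ \text{ if }\gamma<\tfrac12,\qquad
C_m=\Theta(\log m)\ \text{ if }\gamma=\tfrac12,\qquad
C_m=\Theta\Big(\frac{m^{\log_2(2\gamma)}}{(1-\gamma)^2}\Big)\ \text{ if }\gamma>\tfrac12 .
\]
The constants in the last estimate are absolute for $\gamma\ge2/3$.
\end{theorem}

All proofs are given in full in the supplementary material. This one has three steps. First, we split the loss at a state at the moment when its class was last updated (Lemma~\ref{lem:split}). Second, we bound how far values can fall during $n\le m$ consecutive updates. A state can suffer from a fall before its own update, through its old option, and from a fall afterwards, through its new option. Each fall is discounted, so we obtain a divide-and-conquer recurrence whose solution is $D_n$ (Lemmas~\ref{lem:const} and~\ref{lem:drop}). Third, we apply the same splitting to an optimal policy. Theorem~\ref{thm:tight} will show that $C_m$ cannot be lowered, so any further gain requires a change of algorithm.

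\begin{theorem}\label{thm:env}
Let $\varepsilon$ and $K$ be as in Theorem~\ref{thm:ihomp}, and suppose that the estimates on line~\ref{l:eval} have uniform error at most $\nu$. The policy $\varphi$ returned by E-IHOMP satisfies, at every state $s$,
\[
V^*(s)-V^\varphi(s)\le\eta+(\eta+\nu)\big(\chi^{\pi^*}(s)+\chi^\varphi(s)\big)+\varepsilon .
\]
In particular,
\begin{equation}\label{eq:env}
\|V^*-V^\varphi\|_\infty\le\frac{(1+\gamma)\eta+2\gamma\nu}{1-\gamma}+\varepsilon .
\end{equation}
\end{theorem}

The proof rests on the fact that the envelope only rises. Every old option would therefore do at least as well in the last Local-MDP as it did in its own. The last option is within $\eta$ of all of them, so its local value nearly attains the envelope throughout its class (Lemma~\ref{lem:env}).

In \eqref{eq:env}, a finer partition carries no penalty for its number of classes. The pointwise bound charges only for boundaries that are crossed: if $\pi^*$ and $\varphi$ each change class at most $J$ times and $\nu=0$, the loss is at most $(2J+1)\eta+\varepsilon$ for any $\gamma$. Table~\ref{tab} compares the worst-case constants.

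\begin{table}[ht]
\centering
\begin{tabular}{llrrr}
\toprule
Algorithm & Coefficient of $\eta$ & $m=2$ & $m=12$ & $m=96$\\
\midrule
IHOMP, bound \eqref{eq:old} & $m/(1-\gamma)^2$ & 200 & 1200 & 9600\\
IHOMP, Theorem~\ref{thm:ihomp} & $C_m$ & 57 & 434 & 2695\\
E-IHOMP, Theorem~\ref{thm:env} & $(1+\gamma)/(1-\gamma)$ & 19 & 19 & 19\\
E-IHOMP with interruption, Theorem~\ref{thm:roi} & $1/(1-\gamma)$ & 10 & 10 & 10\\
\bottomrule
\end{tabular}
\caption{The guarantees at $\gamma=0.9$, rounded to the nearest integer.}\label{tab}
\end{table}

For each algorithm, $\eta$ refers to the Local-MDPs that this algorithm constructs. A solver whose accuracy is uniform over exit functions gives the same bound on $\eta$ for both. Accuracy only on values of stitched policies does not suffice for Theorem~\ref{thm:env}. Theorem~\ref{thm:pv} shows that no method confined to those exit functions can have a loss linear in the horizon.

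Other guarantees for planning with regions rely on a collection of local policies that is adequate for the relevant exit values \citep{H98,P98,W20}. Our bounds concern a single, repeatedly replaced, inexact policy per region. Updates on one part of the state space at a time are also studied in asynchronous dynamic programming. There, \citet{BY10} give a convergent form of policy iteration, and \citet{S26} bounds the error of distributed value iteration by a quantity linear in the horizon. The latter is a bound on value estimates. A policy that is greedy for such estimates can lose a further factor of the horizon \citep{SL12}. The term $2\gamma\nu/(1-\gamma)$ in \eqref{eq:env} has the constant that \citet{SL12} obtain with non-stationary policies of growing period.

Approximate evaluation can also be allowed in Theorem~\ref{thm:ihomp}. An error of at most $\nu$ in the exit function changes every local value by at most $\gamma\nu$. The theorem then holds with $\eta+2\gamma\nu$ in place of $\eta$.

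\section{Reusing Options via Regularized Option Interruption}

Suppose now that we keep all $K$ options learned for each class. Let $\widehat W_k$ be the function on $S$ formed by the estimates of iteration $k$, so that the final envelope is $U_K=\max_{k\le K}\widehat W_k$. We combine the options using an interruption rule of the kind introduced by \citet{SPS99} and regularized by \citet{MMM14}.

Define a policy $\psi$, which need not be stationary, as follows. At the initial state and after each change of class, it starts the option of the current class whose index $k$ maximizes $\widehat W_k(s)$. Inside a class, it interrupts option $k$ and chooses again in the same way whenever
\[
\widehat W_k(s)<U_K(s)-\rho .
\]
The sets on which the different indices win form a learned refinement of $\cP$.

\begin{theorem}\label{thm:roi}
Under the assumptions of Theorem~\ref{thm:env}, for every $\rho\in[2\nu,\infty]$,
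\[
\|V^*-V^\psi\|_\infty\le\frac{\eta+2\nu}{1-\gamma}+\varepsilon .
\]
\end{theorem}

This is the counterpart for options of the state-by-state argument of \citet{SWWY18}. Together with Theorem~\ref{thm:bb} below, it identifies $1+\gamma$ as the exact cost of keeping one option per class.

\section{Hard Domains and Results}

We use three families of finite deterministic MDPs to test whether the guarantees can be improved. Throughout this section $m\ge2$ and $\gamma\in(0,1)$ are arbitrary, and evaluation is exact.

{\bf Trees:} In this domain, a state abandons a successor whose value has just fallen for one whose value is about to fall. We nest this event in binary trees and attach the trees to a chain. The chain follows the idea of \citet[Example~6.4]{BT96}, and the trees produce the dependence on $m$.

\begin{theorem}\label{thm:tight}
Let $K\ge1$ and $0<\eta\le H/C_m$. There are a finite deterministic MDP with two actions, a partition into $m$ classes, initial options and a solver with misspecification error $\eta$, such that the loss of IHOMP after $K$ iterations is at least $C_m\eta$. The solver can be taken to be a fixed deterministic function of the Local-MDP.
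\end{theorem}

No loss exceeds $H$. Hence, for every $\eta>0$, the worst loss of IHOMP over all instances with misspecification error at most $\eta$ converges to $\min\{C_m\eta,H\}$ as $K\to\infty$.

{\bf Chains:} A \emph{policy-value method} keeps the initial options and all options returned so far. Each exit function that it gives to the solver is the value of a policy stitched from these options, and it outputs such a policy. This covers IHOMP with any order of updates, with simultaneous updates, or with any rule for rejecting new options.

\begin{theorem}\label{thm:pv}
Let $N\ge1$ and $0<\eta\le1-\gamma^2$. There are a finite MDP, a partition into $m$ classes, initial options and a solver with misspecification error at most $\eta$, such that every policy-value method making at most $N$ calls has loss at least $\eta/((1+\gamma)(1-\gamma)^2)$.
\end{theorem}

{\bf Forks:} A \emph{black-box method} knows the partition and all of $M$ except the rewards. It may randomize, and it may call the solver adaptively with arbitrary bounded exit functions. After each call it sees the returned option and the rewards of all state-action pairs that the option uses. It can therefore evaluate exactly any policy built from the returned options. E-IHOMP is such a method.

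\begin{theorem}\label{thm:bb}
Let $0<\eta\le1/2$ and $\delta>0$. For every black-box method making at most $N$ calls, there are a finite MDP, a partition into $m$ classes and a solver with misspecification error at most $\eta$ for which the following hold.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, every policy stitched from one returned option per class has loss at least $(1+\gamma)\eta/(1-\gamma)$.
\item[(b)] Every policy, stationary or not, that uses at each state only actions played there by returned options has loss at least $\eta/(1-\gamma)$.
\end{enumerate}
\end{theorem}

\section{Discussion}

We have determined how much IHOMP can amplify the error of its solver. For $\gamma\ge1/2$ the amplification grows without bound as the partition is refined. This growth comes from the algorithm rather than from the hierarchical representation: E-IHOMP returns a policy of the same form and amplifies the error by at most $(1+\gamma)/(1-\gamma)$, which is optimal among black-box methods.

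The lower bounds use adversarial solvers and MDPs whose size grows with the number of calls. They do not exclude better guarantees for a particular solver, or for budgets that depend on $|S|$. The upper bounds, like \eqref{eq:old}, assume accuracy at every state of a class. An extension to errors measured under a sampling distribution, and an empirical comparison of the two algorithms, are left for future work.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:ihomp}}\label{app:ihomp}

Put $B=(1+\gamma F_{m-1})/(1-\gamma)$. Then
\begin{equation}\label{eq:BC}
B=1+\gamma B+\gamma F_{m-1},\qquad C_m=1+\gamma B+\gamma F_m .
\end{equation}

\begin{lemma}\label{lem:const}
The sequences $D_n$ and $F_n$ are increasing, with $D_1=1/(1-\gamma^2)$ and $D_2=H$. For $n\ge2$,
\begin{equation}\label{eq:rec}
D_n=1+\gamma\max_{1\le p\le n-1}(D_p+F_{n-p}),
\end{equation}
and $p=\lfloor n/2\rfloor$ attains the maximum. Also $\max\{D_1,F_{m-1}\}\le B\le C_m$ and $F_m\le C_m$.
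\end{lemma}

\begin{proof}
Let $\ell(j)=\lceil\log_2(2j/3)\rceil$, the least integer $\ell$ with $j\le3\cdot2^{\ell-1}$. This sequence is nondecreasing and begins $0,1,1,2,2,2,3$. The first assertions follow, and so does concavity of $D_n$.

For $n=2$, the right side of \eqref{eq:rec} is $1+\gamma(1+\gamma)D_1=1+\gamma H=H$. Let $n\ge3$. By concavity,
\[
D_p+F_{n-p}\le D_p+D_{n-p}\le D_{\lfloor n/2\rfloor}+D_{\lceil n/2\rceil},
\]
with equality throughout at $p=\lfloor n/2\rfloor$, since $\lceil n/2\rceil\ge2$. It remains to show that $D_n=1+\gamma(D_{\lfloor n/2\rfloor}+D_{\lceil n/2\rceil})$. At $n=3$ both sides equal $H+\gamma D_1$. On passing from $n-1$ to $n\ge4$, the left side grows by $\gamma^{\ell(n)}D_1$ and the right side by $\gamma^{1+\ell(\lceil n/2\rceil)}D_1$. Both exponents are at least $2$. They are equal because, for $\ell\ge2$, we have $n\le3\cdot2^{\ell-1}$ if and only if $\lceil n/2\rceil\le3\cdot2^{\ell-2}$.

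Clearly $D_1\le H\le B$, and $B\le C_m$ by \eqref{eq:BC}. If $m=2$, then $F_{m-1}\le D_1\le B$. If $m\ge3$, then \eqref{eq:rec} gives $F_{m-1}\le1+2\gamma F_{m-1}$, which rearranges to $F_{m-1}\le B$. Finally, \eqref{eq:rec} gives $F_m\le1+\gamma F_m+\gamma F_{m-1}\le C_m$.
\end{proof}

Number the updates of IHOMP by $t=1,2,\dots$. Update $t$ treats the class $c(t)\in[m]$ with $c(t)\equiv t\pmod m$. Let $\pi_t$ be the stitched policy after $t$ updates, and let $V_t=V^{\pi_t}$.

\begin{lemma}\label{lem:split}
Let $1\le u\le b<u+m$. For every policy $\pi$, on $\cP_{c(u)}$,
\[
V^\pi-V_b\le\eta+\Gamma_\pi(V^\pi-V_{u-1})+\Gamma_{\pi_u}(V_{u-1}-V_b).
\]
\end{lemma}

\begin{proof}
The policies $\pi_b$ and $\pi_u$ agree on $\cP_{c(u)}$, so $V_b=L_{\pi_u}V_b$ there. Thus, on this class,
\[
V^\pi-V_b=(L_\pi V^\pi-L_\pi V_{u-1})+(L_\pi V_{u-1}-L_{\pi_u}V_{u-1})+(L_{\pi_u}V_{u-1}-L_{\pi_u}V_b).
\]
Apply Definition~\ref{def:eta} to the middle term and \eqref{eq:basic} to the other two.
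\end{proof}

\begin{lemma}\label{lem:drop}
For $a\ge0$ and $1\le n\le m$, we have $V_a-V_{a+n}\le D_n\eta$ on $S$, and $V_a-V_{a+n}\le F_n\eta$ outside $\cP_{c(a+1)}$.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $a$ at once. Let $f=V_a-V_{a+n}$ and $\Delta=\max\{0,\sup f\}$. On a class that is not treated by updates $a+1,\dots,a+n$, equations \eqref{eq:basic} and \eqref{eq:exit} give
\begin{equation}\label{eq:idle}
f=\Gamma_{\pi_a}f\le\gamma\Delta .
\end{equation}
On $\cP_{c(a+1)}$, Lemma~\ref{lem:split} with $\pi=\pi_a$, $u=a+1$ and $b=a+n$ gives
\begin{equation}\label{eq:first}
f\le\eta+\Gamma_{\pi_{a+1}}f .
\end{equation}

If $n=1$, then \eqref{eq:idle} holds everywhere outside $\cP_{c(a+1)}$. By \eqref{eq:exit}, the right side of \eqref{eq:first} is at most $\eta+\gamma^2\Delta$. Hence $\Delta\le\max\{\gamma\Delta,\eta+\gamma^2\Delta\}$, and so $\Delta\le D_1\eta$. Now \eqref{eq:idle} gives the bound $F_1\eta$ outside $\cP_{c(a+1)}$.

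Let $n\ge2$. The remaining classes are $\cP_{c(u)}$ with $u=a+p+1$ and $1\le p\le n-1$. By induction, $V_a-V_{u-1}\le D_p\eta$ everywhere, and $V_{u-1}-V_{a+n}\le F_{n-p}\eta$ outside $\cP_{c(u)}$. Lemma~\ref{lem:split} with $\pi=\pi_a$, together with \eqref{eq:exit} and \eqref{eq:rec}, gives
\[
f\le(1+\gamma D_p+\gamma F_{n-p})\eta\le D_n\eta\quad\text{on }\cP_{c(u)}.
\]
Combining this with \eqref{eq:idle} and \eqref{eq:first}, we get $\Delta\le\max\{\eta+\gamma\Delta,D_n\eta\}$. Therefore $\Delta\le\max\{H,D_n\}\eta=D_n\eta=F_n\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ihomp}]
We first prove, by induction on $t\ge0$, that
\begin{equation}\label{eq:ind}
V^*-V_t\le B\eta+\gamma^{\lfloor t/m\rfloor}H\quad\text{outside }\cP_{c(t+1)} .
\end{equation}
For $t<m$ this holds because values lie in $[0,H]$. Let $t\ge m$ and $s\in S$. Let $u\in\{t-m+1,\dots,t\}$ be the last update of the class of $s$. Apply Lemma~\ref{lem:split} with $\pi=\pi^*$ and $b=t$. Bound its second term using \eqref{eq:ind} at time $u-1\ge t-m$, and its third term using Lemma~\ref{lem:drop}. Both bounds are valid outside $\cP_{c(u)}$, so \eqref{eq:exit} gives
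\begin{equation}\label{eq:step}
V^*(s)-V_t(s)\le(1+\gamma B+\gamma F_{t-u+1})\eta+\gamma^{\lfloor t/m\rfloor}H .
\end{equation}
If $s\notin\cP_{c(t+1)}$, then $t-u+1\le m-1$, and \eqref{eq:BC} yields \eqref{eq:ind}. For arbitrary $s$ we have $t-u+1\le m$. At $t=Km$, inequality \eqref{eq:step} therefore bounds the loss by $C_m\eta+\gamma^KH\le C_m\eta+\varepsilon$.

It remains to estimate $C_m$. Concavity, with $D_0=0$ and $D_2=H$, gives $F_n\le nH/2$ for $n\ge2$. Also $F_1=\gamma H/(1+\gamma)\le H/2$. Substituting in \eqref{eq:C},
\[
C_m/H^2\le(1-\gamma)+\gamma m/2-\gamma^2/2\le m/2 .
\]
Next, $\gamma D_m/2\le F_{m-1}\le D_m$, so
\[
\tfrac12\gamma^3HD_m\le C_m\le H(1+\gamma D_m)\le2HD_m .
\]
If $\gamma<1/2$, then \eqref{eq:rec} gives $D_m\le1/(1-2\gamma)$, and hence $C_m\le1/(1-2\gamma)$. In general $|\ell(j)-\log_2j|<1$, so $(1-\gamma^2)D_m$ is within a factor $1/\gamma$ of $\sum_{j\le m}j^{\alpha-1}$, where $\alpha=\log_2(2\gamma)$. This sum is $\Theta(\log m)$ when $\alpha=0$, and lies in $[m^\alpha,m^\alpha/\alpha]$ when $0<\alpha<1$.
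\end{proof}

\section{Proofs of Theorems~\ref{thm:env} and~\ref{thm:roi}}

Let $U_{k,i}$ be the envelope given to the solver for class $i$ in iteration $k$. Let $U_k$ be the envelope after iteration $k$, with $U_0=0$. Then $U_{k-1}\le U_{k,i}\le U_k$. Let $\varphi_k$ be the policy stitched from the options of iteration $k$, and define $W_k=L_{\varphi_k}U_{k,i}$ on $\cP_i$. Thus $|\widehat W_k-W_k|\le\nu$ and $U_k=\max_{j\le k}\widehat W_j$ for $k\ge1$.

\begin{lemma}\label{lem:env}
For $1\le k\le K$,
\begin{align}
V^*-W_k&\le\eta+(\eta+\nu)\chi^{\pi^*}+\gamma^kH,\label{eq:W}\\
V^*-U_k&\le(\eta+\nu)(1+\chi^{\pi^*})+\gamma^kH,\label{eq:U}\\
U_k&\le W_k+\eta+\nu.\label{eq:UW}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:U} holds for $k=0$. Assume it for $k-1$. On each $\cP_i$, Definition~\ref{def:eta} and monotonicity give $W_k\ge L_{\pi^*}U_{k,i}-\eta\ge L_{\pi^*}U_{k-1}-\eta$. Hence
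\[
V^*-W_k\le\eta+\Gamma_{\pi^*}(V^*-U_{k-1}).
\]
Since $\Gamma_{\pi^*}(1+\chi^{\pi^*})=\chi^{\pi^*}$ and $\Gamma_{\pi^*}\mathbf 1\le\gamma$, this proves \eqref{eq:W}. Then \eqref{eq:U} follows from $U_k\ge W_k-\nu$.

For $j\le k$, monotonicity and Definition~\ref{def:eta} give, on $\cP_i$,
\[
W_j=L_{\varphi_j}U_{j,i}\le L_{\varphi_j}U_{k,i}\le W_k+\eta .
\]
Thus $\widehat W_j\le W_k+\eta+\nu$ for every $j\le k$, which is \eqref{eq:UW}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
The output is $\varphi=\varphi_K$, and $W_K\le L_\varphi U_K$ by monotonicity. By \eqref{eq:basic} and \eqref{eq:UW},
\[
W_K-V^\varphi\le\Gamma_\varphi(U_K-V^\varphi)\le\Gamma_\varphi(W_K-V^\varphi)+(\eta+\nu)\Gamma_\varphi\mathbf 1 .
\]
Iterate this inequality. Since $\|\Gamma_\varphi^nf\|_\infty\le\gamma^n\|f\|_\infty$, we obtain $W_K-V^\varphi\le(\eta+\nu)\chi^\varphi$. Adding \eqref{eq:W} proves the pointwise bound. The bound \eqref{eq:env} follows from $\chi^\pi\le\gamma H$.
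\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roi}]
Run $\psi$ from $s_0$. Let $k_t$ be the index of the option that chooses $a_t$, and put $X_t=W_{k_t}(s_t)$. Define
\[
Y_{t+1}=\begin{cases}W_{k_t}(s_{t+1})&\text{if }\mu(s_{t+1})=\mu(s_t),\\ U_{k_t,\mu(s_t)}(s_{t+1})&\text{otherwise.}\end{cases}
\]
By the Bellman equation in the Local-MDP, $X_t$ is the conditional expectation of $R(s_t,a_t)+\gamma Y_{t+1}$ given the history up to $(s_t,k_t)$.

We claim that $Y_{t+1}\le X_{t+1}+\nu$. If the option continues, then $Y_{t+1}=X_{t+1}$. If it is interrupted, then $\widehat W_{k_t}(s_{t+1})<\widehat W_{k_{t+1}}(s_{t+1})-2\nu$, so $Y_{t+1}<X_{t+1}$. If the class changes, then $Y_{t+1}\le U_K(s_{t+1})=\widehat W_{k_{t+1}}(s_{t+1})\le X_{t+1}+\nu$.

As the $X_t$ are bounded, telescoping gives $X_0\le V^\psi(s_0)+\gamma\nu H$. Also $X_0\ge U_K(s_0)-\nu$, so $U_K-V^\psi\le\nu H$. Add \eqref{eq:U} and use $1+\chi^{\pi^*}\le H$.
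\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}

In this and the next two sections, all MDPs are finite and deterministic. Each state is either \emph{absorbing}, meaning that all actions loop with the same reward, or has all its successors outside its own class. An episode of a Local-MDP that starts at a non-absorbing state $x$ therefore lasts one step. The error of the solver at $x$ is the amount by which its action falls short of maximizing $R(x,a)+\gamma V(x_a)$, where $x_a$ is the successor under $a$ and $V$ is the exit function. At absorbing states the error is zero. Any class left empty by a construction receives an isolated absorbing state.

{\bf The solver.} We use the notation of Section~\ref{app:ihomp}, and write $q_t(x,a)=R(x,a)+\gamma V_t(x_a)$. The actions are $0$ and $1$, and the initial options play $0$ everywhere. Some states are \emph{switches}. A switch $x$ has a \emph{firing time} $u\ge1$ with $x\in\cP_{c(u)}$. At a switch, the solver plays $0$ in updates before $u$ and plays $1$ in update $u$. In all other cases it plays a maximizing action, with ties resolved in favor of $0$.

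Call the MDP \emph{admissible} if each switch $x$, with firing time $u$, satisfies
\[
q_t(x,0)\ge q_t(x,1)\quad(0\le t<u),\qquad q_{u-1}(x,0)-q_{u-1}(x,1)=\eta .
\]
The solver then has error $\eta$ at each firing and is exact otherwise.

\begin{define}
Let $-1\le a<b$. An $(a,b,d)$-{\bf gadget} is an admissible MDP with rewards in $[0,(1-\gamma)\max\{d,D_1\eta\}]$ and a state $r$, called its root, such that
\[
V^*(r)\ge d,\qquad V_t(r)=d\quad(0\le t\le a),\qquad V_b(r)=0 .
\]
\end{define}

We will use two observations. The run on a set of states that is closed under transitions is unaffected by the other states. Also, adding $(1-\gamma)z$ to every reward in such a set adds $z$ to all its values and action values, and so changes no decision of the solver there.

\begin{lemma}\label{lem:join}
Let $1\le u\le b<u+m$. Suppose we have an $(a,u-1,d')$-gadget and a $(u-1,b,d'')$-gadget, both with roots outside $\cP_{c(u)}$. Put $d=\eta+\gamma d'+\gamma d''$, and assume $d\ge d'\ge D_1\eta$ and $d\ge d''$. Then there is an $(a,b,d)$-gadget with root in $\cP_{c(u)}$.
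\end{lemma}

\begin{proof}
Take disjoint copies of the gadgets, with roots $r'$ and $r''$. Let $v_t\ge0$ be the value of $r'$ at time $t$ in the first gadget. Now add $(1-\gamma)(d-d')$ to every reward of that gadget. Create a switch $x\in\cP_{c(u)}$ with firing time $u$. Its action $0$ pays $(1-\gamma)d$ and leads to $r'$. Its action $1$ pays $0$ and leads to $r''$. All rewards then lie in $[0,(1-\gamma)d]$.

For $0\le t<u$,
\[
q_t(x,0)=(1-\gamma)d+\gamma(v_t+d-d')=\eta+\gamma d''+\gamma v_t,\qquad q_t(x,1)=\gamma d'' .
\]
Since $v_t\ge0$ and $v_{u-1}=0$, the new MDP is admissible. For $0\le t\le a$, the state $x$ plays $0$ and $v_t=d'$, so $V_t(x)=d$. At time $b$ it still plays $1$, because $b<u+m$. Hence $V_b(x)=\gamma V_b(r'')=0$. Finally, the optimal value of $r'$ after the shift is at least $d$, so $V^*(x)\ge d$.
\end{proof}

\begin{lemma}\label{lem:tree}
For all $a\ge0$ and $1\le n\le m$ there exist
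\begin{enumerate}
\item[(i)] an $(a,a+n,D_n\eta)$-gadget with root in $\cP_{c(t)}$ for some $a<t\le a+n$;
\item[(ii)] an $(a,a+n,F_n\eta)$-gadget with root outside $\cP_{c(a+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n=1$, take a switch $x\in\cP_{c(a+1)}$ with firing time $a+1$, and two states $y,z\in\cP_{c(a+2)}$. Action $0$ at $x$ pays $(1-\gamma)D_1\eta$ and leads to $z$, which is absorbing with that same reward. Action $1$ pays $0$ and leads to $y$. Both actions at $y$ pay $0$ and lead to $x$. For $t\le a$,
\[
V_t(x)=q_t(x,0)=D_1\eta,\qquad V_t(y)=F_1\eta,\qquad q_t(x,1)=\gamma^2D_1\eta=D_1\eta-\eta .
\]
At time $a+1$, both $x$ and $y$ have value $0$. The root $x$ gives (i), and the root $y$ gives (ii).

For $n\ge2$, put $p=\lfloor n/2\rfloor$ and $u=a+p+1$. By induction, take gadget (i) for $(a,p)$ and gadget (ii) for $(a+p,n-p)$. The root of the first is outside $\cP_{c(u)}$ because $c(a+1),\dots,c(u)$ are distinct. The root of the second is outside $\cP_{c(u)}$ by (ii). Lemmas~\ref{lem:const} and~\ref{lem:join} give an $(a,a+n,D_n\eta)$-gadget with root in $\cP_{c(u)}$. Since $c(u)\ne c(a+1)$ and $F_n=D_n$, it satisfies both (i) and (ii).
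\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $u_1<\dots<u_J=(K-1)m+1$ be the arithmetic progression with difference $m-1$ and $1\le u_1\le m-1$.

Begin with a state $w\in\cP_m$ that is not a switch. Its actions $0$ and $1$ pay $0$ and $(1-\gamma)B\eta$ respectively. Each leads to an absorbing state in $\cP_1$ that keeps paying the same reward. The class of $w$ is first updated at time $m$, so this is a $(-1,u_1-1,B\eta)$-gadget with root outside $\cP_{c(u_1)}$.

Suppose that $j<J$ and that we have a $(-1,u_j-1,B\eta)$-gadget with root outside $\cP_{c(u_j)}$. Use Lemma~\ref{lem:join} to join it to the gadget of Lemma~\ref{lem:tree}(ii) with $a=u_j-1$ and $n=m-1$. The required inequalities are in Lemma~\ref{lem:const}. By \eqref{eq:BC}, the result is a $(-1,u_{j+1}-1,B\eta)$-gadget. Its root lies in $\cP_{c(u_j)}$, which differs from $\cP_{c(u_{j+1})}$.

At $j=J$, make the same join with $n=m$. By \eqref{eq:BC}, this gives a $(-1,Km,C_m\eta)$-gadget. Its rewards lie in $[0,1]$ because $C_m\eta\le H$, and its root $r$ satisfies $V^*(r)-V_{Km}(r)\ge C_m\eta$.

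So far the solver uses the update number. To remove this dependence, add a disjoint component with states $w_j\in\cP_{c(j)}$ for $0\le j\le Km$, where $c(0)=m$. None of them is a switch, and $w_0$ is absorbing with reward $1$. For $j\ge1$, both actions at $w_j$ pay $0$. Action $1$ leads to $w_{j-1}$, and action $0$ leads to an absorbing state of reward $0$ in another class. By induction on $t$, we have $V_t(w_j)>0$ if and only if $j\le t$. Thus, in the Local-MDP of update $t$, the largest $j$ for which action $1$ at $w_j$ has positive return is $t$. The Local-MDP determines $t$, so the solver's answers are a function of the Local-MDP. Extend this function by solving all other Local-MDPs exactly.
\end{proof}

\section{Proof of Theorem~\ref{thm:pv}}

Let $g=\eta/(1-\gamma^2)\le1$. The MDP has one component for each sequence $1\le j_1<\dots<j_k\le N$, including the empty sequence. This component has states $x_{-1},x_0,\dots,x_k$, which alternate between $\cP_1$ and $\cP_2$ with $x_k\in\cP_1$. The state $x_{-1}$ is absorbing with reward $g$. For $l\ge0$, action $0$ at $x_l$ pays $g$ and leads to $x_{l-1}$. Action $1$ pays $0$ and leads to a state $y_l$ in the other of the two classes, from which both actions pay $0$ and return to $x_l$. Thus $V^*(x_l)=gH$, while any stitched policy that plays $1$ at $x_l$ has value $0$ there.

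The initial options play $1$ at $x_0$ and $0$ elsewhere. The solver plays maximizing actions, with ties resolved in favor of $0$, with one exception. If call $j_l$ is for the class of $x_l$ and action $1$ at $x_l$ is within $\eta$ of the maximum, then the solver plays $1$ there. Its error is at most $\eta$.

If a stitched policy $\varphi$ plays $0$ at $x_l$, then against $V^\varphi$ the actions $0$ and $1$ at $x_l$ are worth $V^\varphi(x_l)$ and $\gamma^2V^\varphi(x_l)$. So action $0$ is maximizing. By induction on the calls, for $l\ge1$, every option for the class of $x_l$ that is available before call $j_l$ plays $0$ at $x_l$.

Now trace the output of the method backwards. If its option for class $1$ is not the initial one, pass to the stitched policy against which that option was trained. If this policy's option for class $2$ is not the initial one, pass to the policy against which that option was trained. Continue, alternating the classes. The call numbers decrease, so the trace ends at an initial option. Let $j_1<\dots<j_k$ be the calls encountered, and consider the component for this sequence. We have policies $\varphi_0,\dots,\varphi_k$, where $\varphi_k$ is the output. The policy $\varphi_0$ uses the initial option at $x_0$. For $l\ge1$, the option used by $\varphi_l$ at $x_l$ was trained against $V^{\varphi_{l-1}}$ in call $j_l$.

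We claim that $\varphi_l$ plays $1$ at $x_l$. This is true for $l=0$. If it is true for $l-1$, then $V^{\varphi_{l-1}}(x_{l-1})=0$. Since $\varphi_{l-1}$ is available before call $j_l$, it plays $0$ at $x_l$, and so $V^{\varphi_{l-1}}(x_l)=g$. In call $j_l$ the two actions at $x_l$ are therefore worth $g$ and $\gamma^2g=g-\eta$. The solver plays $1$, which proves the claim. The output has value $0$ at $x_k$, so its loss is at least $gH=\eta/((1+\gamma)(1-\gamma)^2)$. \qed

\section{Proof of Theorem~\ref{thm:bb}}

{\bf The MDP.} Choose $n\ge1$ with $N2^{-n}\le\delta$. For each $(j,i,l)\in[N]\times\{1,2\}\times[n]$ there is a component, called a \emph{fork}. It has a root $x\in\cP_i$ and two arms, indexed by $e\in\{0,1\}$. Arm $e$ consists of states $y_e\in\cP_{3-i}$ and $z_e\in\cP_i$, and every action at either of them leads to the other.

The root has four actions. For each $e$, a \emph{normal} action pays $\eta$ and a \emph{poor} action pays $0$, and both lead to $y_e$. Each arm state has two identical normal actions paying $\eta$, a poor action paying $0$, and a \emph{hidden} action. Each fork has a secret bit $\xi$. The hidden action pays $2\eta$ on arm $\xi$ and $\eta$ on the other arm. Hence
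\[
V^*(y_\xi)=2\eta H,\qquad V^*(x)=\eta+2\gamma\eta H=(1+\gamma)\eta H .
\]

{\bf The solver.} At a root, the solver selects the arm $e$ for which the exit function is larger at $y_e$, with ties resolved in favor of $0$. It plays the normal action toward that arm, and it plays the first normal action at arm states. There is one exception. The fork $(j,i,l)$ is \emph{triggered} if call $j$ is for class $i$ and the arm $e$ selected in that call differs from $\xi$. In that case the solver plays the poor action toward $y_e$ at the root in call $j$. It also plays poor actions on arm $e$ in call $j$ and in all later calls.

At a root the selected arm is a maximizing one, so the error is at most $\eta$. On arm $\xi$ the solver collects $\eta$ where $2\eta$ is possible. On the other arm it collects at least $0$ where $\eta$ is possible. Its misspecification error is therefore at most $\eta$.

{\bf Part (b).} On arm $\xi$, all returned options play normal actions. A policy restricted to these has value $\eta H$ at $y_\xi$, so its loss is at least $\eta H$. This holds for every choice of the secret bits.

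{\bf Part (a).} Draw the secret bits independently and uniformly. Fix $j$, and condition on the method's random seed and on the bits of all forks whose first index is not $j$. Forks with first index $j$ cannot be triggered before call $j$, and the rewards of hidden actions are never revealed. So the first $j-1$ answers, and hence the $j$th call, do not depend on the remaining bits. If that call is made for a class $i\in\{1,2\}$, the $n$ forks $(j,i,\cdot)$ are triggered independently with probability $1/2$ each. By a union bound, with probability at least $1-\delta$, every call for class $1$ or $2$ triggers a fork. By averaging, we can fix the bits so that this holds with probability at least $1-\delta$ over the seed alone.

On this event, let $\varphi$ be any policy stitched from returned options. Of its options for classes $1$ and $2$, suppose that the earlier was returned in call $j$, for class $i$. Take a fork triggered by that call, with root $x$ and selected arm $e$. Option $i$ plays the poor action toward $y_e$ at $x$, and the poor action at $z_e$. Option $3-i$ was returned later, so it plays the poor action at $y_e$. Thus $V^\varphi(x)=0$, and the loss of $\varphi$ is at least $(1+\gamma)\eta H$. \qed

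\end{document}
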